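\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\col}{\operatorname{col}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\bdiag}{\operatorname{blockdiag}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newtheorem{assmp}{Assumption}
\newtheorem{pro}{Problem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Short Proof of the Auxiliary-System Theorem for Output-Based Output Regulation of Unknown Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin and Huang reduced the output-feedback output regulation problem for a stabilizable, observable and nonresonant linear plant to the state-feedback stabilization of an auxiliary system, which is built from stable input-output filters and an internal model of the exosystem. This paper gives a short, self-contained proof of their theorem under the same assumptions. We first show that, at each point of the closed right half plane, the plant equation is equivalent to an algebraic relation between the plant state and the filter state. Stabilizability of the auxiliary system then follows by counting the dimension of a kernel, and closed-loop stability by inspecting an eigenvector. Finally, regulation follows by differentiating the closed-loop equation. The proof constructs no feedback gain, solves no Sylvester equation, and quotes no result from output regulation theory.
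\end{abstract}

\section{Introduction}
The aim of output regulation is to stabilize a plant and drive a tracking error to zero when the references and disturbances come from an autonomous exosystem. For known linear plants, the problem is settled by the internal model principle \cite{Davison1976,Francis1976,Huang2004}. When the plant is unknown and its state is not measured, one can pass the input and output through stable filters \cite{Kreisselmeier1977} and feed back the filter state. Reference \cite{Rizvi2019} used such filters to learn a linear quadratic regulator (LQR). Reference \cite{Lin2025} regarded the filter state as the state of an auxiliary system and proved that this system is stabilizable. Lin and Huang \cite{LH2026} then added an exosystem and an internal model. Their main result, Theorem~3 of \cite{LH2026}, states that, under the assumptions recalled in Section~\ref{sec:pre}, the augmented auxiliary system is stabilizable and each of its stabilizing gains solves the output regulation problem. Their learning algorithms rest on this theorem.

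The proof in \cite{LH2026} imports three matrix identities from \cite[Lemma~5]{Lin2025} and two internal model lemmas from \cite{Huang2004}. It builds a stabilizing gain from a model-based design, analyzes the resulting closed loop in a separate lemma, and solves two Sylvester equations. Reference \cite{LH2026b} quotes the theorem and extends it to multi-agent systems. There the stability step is shortened to a block triangular similarity, but the imported results and the Sylvester equations remain. The closest independent work is \cite{Bosso2026}, which treats a class of filter-based realizations by a Kalman decomposition and then appeals to the standard regulator theory. It assumes a controllable plant and a neutrally stable exosystem. Controllability is also assumed in the related designs of \cite{Gao2025,Dinh2027}.

In this paper, we prove the theorem of \cite{LH2026} in full by a more direct argument, with the following features:
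\begin{itemize}
\item[1)] A single lemma, read off from the definition of the filters, serves both parts of the theorem. One direction gives stabilizability and the other gives closed-loop stability.
\item[2)] Stabilizability is obtained from the assumptions on the plant by one dimension count. It is not necessary to stabilize the plant with its internal model first.
\item[3)] The tracking error is shown to be an output of the unforced closed-loop system, so no steady state has to be computed.
\item[4)] For any stable choice of the filters described below, the same argument also gives a converse to each part of the theorem.
\end{itemize}

The tools are classical. We use the rank test of Hautus \cite{Hautus1970} and the description of a companion system by one scalar variable and its derivatives \cite{Kailath1980}. Applying the exosystem's polynomial as a differential operator goes back to early work on servomechanisms such as \cite{Davison1972}, and is known as the error-space approach \cite{Franklin}. What we contribute is the arrangement of these tools into a short proof.

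Section~\ref{sec:pre} sets up the problem, and Section~\ref{sec:main} contains the proof. Section~\ref{sec:lqr}, which is not needed for the main theorem, recovers the other two theorems established in \cite{LH2026}. Section~\ref{sec:eg} gives an example, and Section~\ref{sec:con} concludes.

\textbf{Notation.} We write $\Cp=\{s\in\mathbb{C}:\operatorname{Re}s\ge0\}$ and $\partial=d/dt$. The symbols $\col$, $\otimes$ and $\adj$ stand for vertical stacking, the Kronecker product and the adjugate. System matrices and gains are real, while kernels and ranks are taken over $\mathbb{C}$. Results of \cite{LH2026} are numbered as in its arXiv version.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{The Output Regulation Problem}
The plant and the exosystem are
\begin{equation}\label{plant}
\begin{aligned}
\dot x&=Ax+Bu+Ev, & \dot v&=Sv,\\
y&=Cx, & e&=Cx+Fv,
\end{aligned}
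\end{equation}
with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$, $y,e\in\mathbb{R}^p$ and $v\in\mathbb{R}^q$. Let $\mu$ be the minimal polynomial of $S$, and let $d$ be its degree.

\begin{pro}\label{prob}
Find a control law driven by $y$ and $e$ such that the closed-loop system is exponentially stable when $v=0$, and $e(t)\to0$ for all initial conditions.
\end{pro}

The hypotheses of \cite{LH2026} are the following.

\begin{assmp}\label{a1}
$(A,B)$ is stabilizable.
\end{assmp}
\begin{assmp}\label{a2}
$(A,C)$ is observable.
\end{assmp}
\begin{assmp}\label{a3}
All eigenvalues of $S$ lie in $\Cp$.
\end{assmp}
\begin{assmp}\label{a4}
At each eigenvalue $s$ of $S$,
\begin{equation}\label{nonres}
\rank\begin{bmatrix}A-sI&B\\C&0\end{bmatrix}=n+p.
\end{equation}
\end{assmp}
\begin{assmp}\label{a5}
The polynomial $\mu$ is known.
\end{assmp}

We will use the Hautus test \cite{Hautus1970}: a pair $(A,B)$ is stabilizable if and only if $[A-sI\;\;B]$ has full row rank for every $s\in\Cp$.

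\subsection{The Control Law and the Auxiliary System}
The \emph{companion pair} $(N,g)$ of $\pi(s)=s^k+c_{k-1}s^{k-1}+\dots+c_0$ is defined as follows. The first $k-1$ rows of $N$ form $[0\;\;I_{k-1}]$, its last row is $-[c_0,\dots,c_{k-1}]$, and $g=\col(0,\dots,0,1)$. Let $\phi$ denote the first entry of $\eta$. Reading the rows in order shows that $s\eta=N\eta+gr$ is equivalent to
\begin{equation}\label{comp}
\eta=\col(\phi,s\phi,\dots,s^{k-1}\phi),\qquad \pi(s)\phi=r.
\end{equation}
This holds for constant vectors with $s\in\mathbb{C}$, and also for smooth signals with $s=\partial$.

Throughout the paper, $L$ is any matrix for which $A-LC$ is Hurwitz. Let $(\mathcal{A},b)$ be the companion pair of $\Lambda(s)=\det(sI-A+LC)$, and set
\[
A_f=I_{m+p}\otimes\mathcal{A},\qquad [B_\zeta\;\;E_\zeta]=I_{m+p}\otimes b,
\]
where $B_\zeta$ has $m$ columns. The internal model is $G_1=I_p\otimes\beta$, $G_2=I_p\otimes\sigma$, where $(\beta,\sigma)$ is any controllable single-input pair with $\det(sI-\beta)=\mu(s)$. With $\rho=\col(\zeta,z)\in\mathbb{R}^{n_\rho}$, the control law of \cite{LH2026} is
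\begin{equation}\label{law}
\begin{aligned}
u&=K_\rho\rho,\\
\dot\zeta&=A_f\zeta+B_\zeta u+E_\zeta y,\\
\dot z&=G_1z+G_2e.
\end{aligned}
\end{equation}

Write $\adj(sI-A+LC)=\sum_{j=0}^{n-1}D_js^j$ and $[B\;\;L]=[f_1,\dots,f_{m+p}]$. The parameterization matrix is
\begin{equation}\label{M}
M=[M_1,\dots,M_{m+p}],\quad M_i=[D_0f_i,\dots,D_{n-1}f_i].
\end{equation}
The augmented auxiliary system has the matrices
\begin{equation}\label{aux}
A_\rho=\begin{bmatrix}A_f+E_\zeta CM&0\\G_2CM&G_1\end{bmatrix},\qquad
B_\rho=\begin{bmatrix}B_\zeta\\0\end{bmatrix}.
\end{equation}

\begin{rem}
By Assumption~\ref{a2}, every real monic Hurwitz polynomial of degree $n$ arises as $\Lambda$ for some $L$. By Assumption~\ref{a5}, $(G_1,G_2)$ is available. Hence, once $K_\rho$ is given, \eqref{law} can be implemented without $A,B,C,E,F$ or $L$. Learning $K_\rho$ from data is a separate question, for which we refer to \cite{LH2026}.
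\end{rem}

\section{Main Results}\label{sec:main}

\subsection{The Controller Equations at a Fixed Frequency}
For $s\in\mathbb{C}$ and constant complex vectors, consider
\begin{align}
s\zeta&=A_f\zeta+B_\zeta u+E_\zeta y,\label{sf}\\
sz&=G_1z+G_2y.\label{sz}
\end{align}
By \eqref{aux}, the equation $s\rho=A_\rho\rho+B_\rho u$ is exactly \eqref{sf}--\eqref{sz} with $y=CM\zeta$.

\begin{lem}\label{key}
Let $s\in\Cp$, and let \eqref{sf} hold with $y=Cx$. Then
\[
sx=Ax+Bu\quad\Longleftrightarrow\quad x=M\zeta.
\]
Moreover, $\zeta=0$ if $x=0$ and $u=0$.
\end{lem}

\begin{proof}
By \eqref{comp}, the $i$th block of $\zeta$ is $\phi_i\col(1,s,\dots,s^{n-1})$, where $\Lambda(s)\phi=\col(u,y)$. Since $\Lambda(s)\ne0$, the last claim follows, and \eqref{M} gives
\begin{equation}\label{tf}
\begin{aligned}
M\zeta&=\adj(sI-A+LC)\,[B\;\;L]\,\phi\\
&=(sI-A+LC)^{-1}(Bu+Ly).
\end{aligned}
\end{equation}
Thus $x=M\zeta$ if and only if $(sI-A+LC)x=Bu+LCx$, that is, $sx=Ax+Bu$.
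\end{proof}

The internal model is read in the same way. Since $(\beta,\sigma)$ is controllable, $(T\beta T^{-1},T\sigma)$ is the companion pair of $\mu$ for some invertible $T$. Split $z=\col(z^1,\dots,z^p)$ and let $w_i$ be the first entry of $Tz^i$, so that $w=Hz$ for a constant matrix $H$. By \eqref{comp}, equation \eqref{sz} is equivalent to
\begin{equation}\label{imode}
y=\mu(s)w,\qquad Tz^i=w_i\col(1,s,\dots,s^{d-1})\ \text{ for all } i,
\end{equation}
and every smooth solution of $\dot z=G_1z+G_2e$ satisfies
\begin{equation}\label{itime}
e=H\mu(\partial)z.
\end{equation}

\subsection{Stabilizability and Output Regulation}
We can now prove Theorem~3 of \cite{LH2026}.

\begin{thm}\label{main}
Under Assumptions \ref{a1}--\ref{a5}, with $A-LC$ Hurwitz:

(i) $(A_\rho,B_\rho)$ is stabilizable.

(ii) For every $K_\rho$ such that $A_\rho+B_\rho K_\rho$ is Hurwitz, the control law \eqref{law} solves Problem~\ref{prob}.
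\end{thm}

\begin{proof}
Part (i). Fix $s\in\Cp$. The matrix
\[
\Pi(s)=\begin{bmatrix}A-sI&B&0\\C&0&-\mu(s)I_p\end{bmatrix}
\]
has full row rank, by Assumption~\ref{a4} if $\mu(s)=0$ and by Assumption~\ref{a1} otherwise. So $\dim\ker\Pi(s)=m$.

Let $s\rho=A_\rho\rho+B_\rho u$, and put $x=M\zeta$. Lemma~\ref{key} gives $sx=Ax+Bu$, and \eqref{imode} gives $Cx=\mu(s)w$. Hence
\begin{equation}\label{map}
(\rho,u)\longmapsto(x,u,w)
\end{equation}
maps $\ker[A_\rho-sI\;\;B_\rho]$ linearly into $\ker\Pi(s)$. It is injective: if $(x,u,w)=0$, then $\zeta=0$ by Lemma~\ref{key} and $z=0$ by \eqref{imode}. Thus the $n_\rho\times(n_\rho+m)$ matrix $[A_\rho-sI\;\;B_\rho]$ has a kernel of dimension at most $m$, so it has full row rank. The Hautus test gives (i).

Part (ii). Write the closed-loop system as $\dot x_c=A_cx_c+B_cv$ with $x_c=\col(x,\zeta,z)$. Suppose $A_cx_c=sx_c$ with $s\in\Cp$. This says that $sx=Ax+Bu$ and \eqref{sf}--\eqref{sz} hold with $u=K_\rho\rho$ and $y=Cx$. By Lemma~\ref{key}, $x=M\zeta$, and so $s\rho=(A_\rho+B_\rho K_\rho)\rho$. Therefore $\rho=0$, and then $x=0$. Hence $A_c$ is Hurwitz.

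Finally, take any closed-loop trajectory. It is smooth, and $\mu(\partial)v=\mu(S)v=0$. Applying $\mu(\partial)$ to the closed-loop equation shows that $\delta=\mu(\partial)x_c$ satisfies $\dot\delta=A_c\delta$. By \eqref{itime}, $e=[0\;\;0\;\;H]\,\delta$. Thus $e$ tends to zero exponentially.
\end{proof}

\begin{rem}
Formula \eqref{tf} is the transfer relation for which $M$ was designed; see \cite{Rizvi2019} and \cite[Section~II-B]{LH2026}. The earlier proofs work with state-space identities for $M$ and with an estimation error, which disturbances prevent from vanishing. We use \eqref{tf} at a single point $s\in\Cp$, where it is exact. The last claim of Lemma~\ref{key} is akin to \cite[Lemma~2]{Bosso2026}, and the two cases for $\mu(s)$ are those of the classical rank test for a plant with an internal model. Table~\ref{tab} compares the steps with those of \cite{LH2026}.
\end{rem}

\begin{table}[t]
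\caption{Ingredients of the two proofs}\label{tab}
\centering
\begin{tabular}{|p{0.19\linewidth}|p{0.42\linewidth}|p{0.22\linewidth}|}\hline
Step & Proof in \cite{LH2026} & This paper\\\hline
Plant versus filter & Lemma 5 of \cite{Lin2025}; a Sylvester equation; error dynamics & Lemma~\ref{key}\\\hline
Stabilizability & Lemma 1.26 of \cite{Huang2004}; a model-based gain; a closed-loop lemma & One kernel count\\\hline
Stability & Cascade with the error dynamics & One eigenvector\\\hline
Regulation & A second Sylvester equation; Lemma 1.27 of \cite{Huang2004} & Apply $\mu(\partial)$\\\hline
\end{tabular}
\end{table}

\subsection{The Converse Statements}
The proof did not use Assumption~\ref{a3}, and it used Assumptions~\ref{a1} and \ref{a4} only for the rank of $\Pi(s)$. Since Lemma~\ref{key} is an equivalence, the argument can also be reversed.

\begin{cor}\label{conv}
Let $A-LC$ be Hurwitz, without imposing Assumptions \ref{a1}, \ref{a3} and \ref{a4}.

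(i) $(A_\rho,B_\rho)$ is stabilizable if and only if $(A,B)$ is stabilizable and \eqref{nonres} holds at every eigenvalue of $S$ in $\Cp$.

(ii) The control law \eqref{law} solves Problem~\ref{prob} if and only if $A_\rho+B_\rho K_\rho$ is Hurwitz.
\end{cor}

\begin{proof}
Part (i). Let $s\in\Cp$ and $\col(x,u,w)\in\ker\Pi(s)$. Put $y=Cx$, solve \eqref{sf} for $\zeta$, which is possible because $A_f$ is Hurwitz, and define $z$ by \eqref{imode}. Lemma~\ref{key} gives $x=M\zeta$, so the map \eqref{map} is also onto. Hence $[A_\rho-sI\;\;B_\rho]$ has full row rank exactly when $\Pi(s)$ does. For $\mu(s)\neq0$, this means $\rank[A-sI\;\;B]=n$. For $\mu(s)=0$, it means \eqref{nonres}, which implies $\rank[A-sI\;\;B]=n$.

Part (ii). Sufficiency was shown above. If $\rho$ is an eigenvector of $A_\rho+B_\rho K_\rho$ for some $s\in\Cp$, then by Lemma~\ref{key}, $\col(M\zeta,\rho)$ is an eigenvector of $A_c$ for $s$. So $A_c$ is not Hurwitz.
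\end{proof}

\section{LQR Problem for the Auxiliary System}\label{sec:lqr}
For completeness, we also derive Theorems~2 and 4 of \cite{LH2026}. The Riccati calculation below is the one in \cite{Lin2025,LH2026}, and we claim no simplification of it. Define
\[
Y=\begin{bmatrix}A&0\\G_2C&G_1\end{bmatrix},\qquad J=\begin{bmatrix}B\\0\end{bmatrix},
\]
$W=\bdiag(M,I_{pd})$ and $\bar C=\bdiag(C,I_{pd})$. For $R>0$, let
\[
\mathcal{R}(\mathsf{A},\mathsf{B},Q;P)=\mathsf{A}^TP+P\mathsf{A}+Q-P\mathsf{B}R^{-1}\mathsf{B}^TP.
\]
We use the following standard result \cite{Kucera1972,Kailath1980}. If $(\mathsf{A},\mathsf{B})$ is stabilizable, $Q\ge0$ and $(\mathsf{A},\sqrt{Q})$ is detectable, then $\mathcal{R}=0$ has exactly one solution $P\ge0$, and $-R^{-1}\mathsf{B}^TP$ is the stabilizing optimal LQR gain for the weights $Q,R$. If $(\mathsf{A},\sqrt{Q})$ is observable, then $P>0$.

\begin{thm}\label{lqr}
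Under Assumptions \ref{a1}--\ref{a5}, with $A-LC$ Hurwitz:

(i) If $Y+JK$ is Hurwitz, then \eqref{law} with $K_\rho=KW$ solves Problem~\ref{prob}.

(ii) Let $\bar Q>0$, $Q_\xi=\bar C^T\bar Q\bar C$ and $Q_\rho=W^TQ_\xi W$. Then $\mathcal{R}(Y,J,Q_\xi;P)=0$ has a unique positive definite solution $P_\xi^*$, and $W^TP_\xi^*W$ is the unique positive semidefinite solution of $\mathcal{R}(A_\rho,B_\rho,Q_\rho;P)=0$. The optimal gains satisfy $K_\rho^*=K_\xi^*W$.
\end{thm}

\begin{proof}
Part (i). Let $s\rho=(A_\rho+B_\rho KW)\rho$ with $s\in\Cp$. Put $\xi=W\rho$ and $u=K\xi$. Lemma~\ref{key} and \eqref{sz} give $s\xi=(Y+JK)\xi$. So $\xi=0$ and $u=0$, whence $\rho=0$ by Lemma~\ref{key}. Now apply Theorem~\ref{main}(ii).

Part (ii). For $s\in\Cp$, the map $(x,z,u)\mapsto(x,u,w)$ embeds $\ker[Y-sI\;\;J]$ in $\ker\Pi(s)$. Hence $(Y,J)$ is stabilizable, as is $(A_\rho,B_\rho)$. An eigenvector of $Y$ in $\ker Q_\xi$ would have $z=0$ and $Cx=0$, contradicting Assumption~\ref{a2}. An eigenvector of $A_\rho$ in $\ker Q_\rho$ has $z=0$ and $CM\zeta=0$, so its eigenvalue belongs to the Hurwitz matrix $A_f$. Thus $(Y,\sqrt{Q_\xi})$ is observable and $(A_\rho,\sqrt{Q_\rho})$ is detectable, which gives existence and uniqueness.

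Formula \eqref{tf} was derived from \eqref{sf} for arbitrary $u$ and $y$. Expanding it in powers of $1/s$ gives
\[
MA_f^k\,[B_\zeta\;\;E_\zeta]=(A-LC)^k\,[B\;\;L],\qquad k\ge0.
\]
So $MB_\zeta=B$ and $ME_\zeta=L$. Since $(A_f,[B_\zeta\;\;E_\zeta])$ is controllable, also $MA_f=(A-LC)M$. Hence $WA_\rho=YW$ and $WB_\rho=J$, and
\[
\mathcal{R}(A_\rho,B_\rho,Q_\rho;W^TP_\xi^*W)=W^T\mathcal{R}(Y,J,Q_\xi;P_\xi^*)W=0.
\]
Finally, $K_\rho^*=-R^{-1}B_\rho^TW^TP_\xi^*W=K_\xi^*W$.
\end{proof}

\section{An Example}\label{sec:eg}
The following example has an uncontrollable plant, a rank-deficient $M$ and unbounded exogenous signals. Take
\[
A=\begin{bmatrix}0&0\\0&-2\end{bmatrix},\quad B=L=\begin{bmatrix}1\\0\end{bmatrix},\quad S=\begin{bmatrix}0&1\\0&0\end{bmatrix},
\]
$C=[1\;\;1]$, and arbitrary $E$ and $F$. Then $\mu(s)=s^2$ and $\Lambda(s)=(s+1)(s+2)$, and
\[
M=\begin{bmatrix}2&1&2&1\\0&0&0&0\end{bmatrix}.
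\]
For every $s\in\Cp$, the kernel of $\Pi(s)$ is the line spanned by $\col(s^2,0,s^3,1)$, so $(A_\rho,B_\rho)$ is stabilizable. With $(\beta,\sigma)$ in companion form, the gain $K_\rho=-[6,3,6,3,1,3]$ gives
\[
\det(sI-A_\rho-B_\rho K_\rho)=(s+1)^4(s+2)^2.
\]
By Theorem~\ref{main}, the control law \eqref{law} tracks all ramp references and rejects all ramp disturbances.

\section{Conclusions}\label{sec:con}
We have given a short proof of the theorem of Lin and Huang for stabilizable, observable and nonresonant linear plants. At each point of the closed right half plane, the exponential solutions of the auxiliary system correspond one-to-one to those of the plant with its internal model. This yields stabilizability, closed-loop stability and their converses. Regulation holds because the tracking error is a linear function of $\mu(\partial)x_c$, which evolves under the unforced closed-loop dynamics.

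\end{document}
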